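# Tail-Optimal Stochastic LQC: Exact Asymptotics and a Nonlinear Control Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—We minimize, over all feedback policies, the probability that the $N$-stage quadratic cost of a linear system exceeds $N\rho$. The system is time invariant, stabilizable, fully observed and unconstrained, the noise is Gaussian, and the weights are positive definite. For $\rho$ in an explicit interval above the optimal average cost (every such $\rho$, if the noise covariance is nonsingular), we prove that the optimal probability is asymptotic to a constant times $N^{-\beta}e^{-N\mathcal I}$, and we express $\beta$ through a Riccati equation. The best affine policy achieves exactly the order $N^{-1/2}e^{-N\mathcal I}$. In contrast, $\beta>1/2$ whenever the state matrix and the noise covariance are nonsingular and the input matrix is nonzero, and $\beta$ can be arbitrarily large even for scalar systems. A nonlinear law, which solves one scalar convex problem per stage and multiplies the state by the resulting gain, is optimal to within a factor independent of $N$.**

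***Index Terms*—Chance constraints, large deviations, linear-quadratic control, risk-sensitive control, value-at-risk.**

## I. Introduction

In stochastic linear-quadratic control (LQC), the Riccati equation minimizes the mean of the cost. A designer who must certify performance needs something else, namely a small probability that the cost exceeds a given level. Bertsimas and Brown [7] made this a central goal of their robust optimization approach. They obtained a control law consisting of a scalar convex optimization and a matrix multiplication, together with bounds on the tail of the cost under Gaussian noise. Those bounds hold in open loop. The authors regarded an analysis under feedback as difficult and turned to simulation.

This leaves a basic question, even without constraints. How small can feedback make the tail probability, and what kind of policy achieves it?

We answer this question for long horizons. We assume a time-invariant, stabilizable, fully observed system with Gaussian noise and positive definite weights. The threshold is $N\rho$, with $\rho$ in an interval above the optimal average cost that is specified in Section II. Our results are the following.

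1) The optimal tail probability is asymptotic to a positive constant times $N^{-\beta}e^{-N\mathcal I}$. The exponent $\beta$ is given by (10) below (Theorem 1).
2) An explicit nonlinear law attains the optimum to within a constant factor. Solving Bellman's equation for a fixed number of final stages brings this factor as close to one as desired (Theorem 2).
3) The best affine policy, with arbitrary memory and tuned to the horizon and the threshold, has tail probability of exact order $N^{-1/2}e^{-N\mathcal I}$ (Theorem 3).
4) We have $\beta>1/2$ if the state matrix and the noise covariance are nonsingular and the input matrix is nonzero. Moreover, $\beta$ is unbounded over scalar systems (Theorem 4).

Thus affine policies, including all risk-sensitive and linear $H^\infty$ controllers, can lose an arbitrarily large power of $N$. The law that removes this loss has the two-step form of [7], with the scalar now determined by the unspent part of the cost budget.

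Exponential rates such as $\mathcal I$ are classically obtained by duality with risk-sensitive control [14], [18]; see [13] and [16] for this principle in portfolio problems. Chertkov *et al.* [9] study the tail of the LQ cost on the exponential scale under linear feedback. That scale cannot distinguish the policies compared here. Quantile-type criteria admit dynamic programming on a state augmented by the accumulated cost [5], and scalable LQ designs use upper bounds [8] or surrogate risk measures [17]. Without control, the prefactor $N^{-1/2}$ is due to Bahadur and Ranga Rao [2]; see [6] for Gaussian quadratic forms. We know of no earlier determination of the prefactor under optimal LQ feedback.

Two related phenomena deserve mention. Nonstandard powers occur when one controls the variance of a martingale in order to hit a point [1], [12], and the harmonic sum behind our exponent resembles the logarithmic regret of re-solving policies in revenue management [15]. Our proof uses comparison for monotone schemes [3], perturbed test functions [11], and a power transformation of the kind used in [19].

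Section II states the problem and the control law. Section III determines the optimal probability up to a polynomial factor, and Section IV finds its exact asymptotics. Section V treats affine policies, Section VI examines the size of $\beta$, and Section VII concludes.

## II. Problem Statement and Preliminaries

We consider the system and cost

$$x_{k+1}=Ax_k+Bu_k+Cw_k, \tag{1}$$

$$J_N=\sum_{k=0}^{N-1}\left(u_k^TRu_k+x_{k+1}^TQx_{k+1}\right). \tag{2}$$

The following assumption is in force throughout.

*Assumption 1:* The pair $(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, $C\ne0$, and the $w_k$ are independent $\mathcal N(0,I)$ vectors.

A *policy* chooses $u_k$ as a measurable function of $w_0,\dots,w_{k-1}$, which includes all state feedback with memory. It is *affine* if these functions are affine. Let $V_N(x,z)$ be the infimum of $\mathbb P(J_N>z)$ over all policies when $x_0=x$, and let $V_N^{\rm aff}(x,z)$ be the infimum over affine policies.

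For one stage, write $x^+=Ax+Bu+Cw$, $\ell=u^TRu+x^{+T}Qx^+$, and $r^+=r-\ell$. Bellman's recursion is

$$V_0(x,r)=\mathbf 1\{r<0\},\qquad V_n(x,r)=\min_u\mathbb E\,V_{n-1}(x^+,r^+). \tag{3}$$

The minimum is attained, because the objective is lower semicontinuous and equals one when $u^TRu>r$.

### A. The Traditional Approach: Exponential Cost

For $\theta\ge0$ and $P\succ0$ with $2\theta C^TPC\prec I$, set

$$\begin{aligned}
\Sigma&=(I-2\theta C^TPC)^{-1}, & \tilde P&=(P^{-1}-2\theta CC^T)^{-1},\\
K&=-(R+B^T\tilde PB)^{-1}B^T\tilde PA, & S&=\theta(R+B^T\tilde PB),\\
F&=P^{-1}\tilde P(A+BK), & \tilde B&=P^{-1}\tilde PB.
\end{aligned}$$

The risk-sensitive Riccati equation is

$$P=Q+A^T\tilde P(A+BK). \tag{4}$$

Let $[0,\theta_*)$ be the largest interval on which (4) has such a solution with $F$ Schur stable. It is standard that $0<\theta_*<\infty$ and that this solution is unique [4], [18]. It is analytic in $\theta$ by the implicit function theorem. Put

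$$\Pi=\theta(P-Q)\succeq0,\qquad \Lambda=\tfrac12\log\det\Sigma .$$

Primes denote derivatives in $\theta$.

Introduce the variables $v=u-Kx$ and $\xi=\Sigma^{-1/2}\left(w-2\theta\Sigma C^TP(Ax+Bu)\right)$. Substitution, and completion of squares in $w$ and then $u$, give

$$x^+=Fx+\tilde Bv+C\Sigma^{1/2}\xi, \tag{5}$$

$$\theta\ell+x^{+T}\Pi x^+-\tfrac12|w|^2=x^T\Pi x+v^TSv-\tfrac12|\xi|^2. \tag{6}$$

Let $\tilde{\mathbb E}$ denote expectation when $\xi\sim\mathcal N(0,I)$. Then, for any function $f\ge0$ of $w$,

$$\mathbb E\left[f\,e^{\theta\ell+x^{+T}\Pi x^+}\right]=e^{\Lambda+x^T\Pi x+v^TSv}\;\tilde{\mathbb E}f. \tag{7}$$

The traditional design fixes $\theta$, takes $v=0$, and applies Chernoff's bound.

### B. A Nonlinear Approach: Overview

We instead optimize Chernoff's bound again at every stage. Fix a compact interval $\Theta\subset(0,\theta_*)$ and define

$$\psi_n(\theta;x,r)=\theta r-n\Lambda(\theta)-x^T\Pi_\theta x,\qquad W_n(x,r)=\max_{\theta\in\Theta}\psi_n(\theta;x,r). \tag{8}$$

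By Proposition 1 below, $\psi_n$ is strictly concave in $\theta$ for $n\ge1$. Denote its maximizer by $\vartheta_n(x,r)$. When $n$ stages remain and $r$ is the threshold minus the cost already incurred, the *budget law* applies

$$u=K_{\vartheta_n(x,r)}\,x. \tag{9}$$

Let $X$ solve $X=FXF^T+C\Sigma C^T$. The exponent in our results is

$$\beta(\theta)=\frac12+\frac{\operatorname{tr}\left(K'^TSK'X\right)}{\Lambda''(\theta)}. \tag{10}$$

The thresholds we treat are $N\rho$ with $\rho=\Lambda'(\theta)$ for some $\theta\in(0,\theta_*)$. These values of $\rho$ form an open interval. Its left endpoint $\Lambda'(0)$ is the optimal average cost.

### C. Results From Gaussian Geometry

Let $\Phi$ be the standard normal distribution function and $\gamma$ the standard Gaussian measure.

*Lemma 1 (Ehrhard [10]):* For convex sets $D_0,D_1$ of positive measure and $0<\lambda<1$,

$$\Phi^{-1}\big(\gamma((1-\lambda)D_0+\lambda D_1)\big)\ge(1-\lambda)\Phi^{-1}(\gamma(D_0))+\lambda\Phi^{-1}(\gamma(D_1)).$$

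*Lemma 2:* Let $Y=|\zeta|^2$, where $\zeta$ is Gaussian with any mean and with covariance $\Omega\ne0$. Let $Y$ have mean $\mu$ and variance $s^2$.

a) We have $s^2\le4\|\Omega\|\mu\le4\mu^2$.

b) For an absolute constant $c>0$ and all $h>0$, we have $\mathbb P(\mu<Y\le\mu+h)\ge c\min\{1,h/s\}$.

*Proof:* Part a) follows from $s^2=2\operatorname{tr}\Omega^2+4(\mathbb E\zeta)^T\Omega\,\mathbb E\zeta$.

For b), let $G$ be the distribution function of $Y$. It is log-concave by Lemma 1. The moment bound $\mathbb E(Y-\mu)^4\le81s^4$ for Gaussian quadratics gives $c_0\le G(\mu)\le1-c_0$ with $c_0>0$ absolute. By Chebyshev's inequality, $G(\mu+c_1s)\ge1-c_0/2$ for an absolute $c_1$. For $h\le c_1s$, therefore,

$$G(\mu+h)-G(\mu)\ge G(\mu)\log\frac{G(\mu+h)}{G(\mu)}\ge\frac{c_0h}{c_1s}\log\frac{1-c_0/2}{1-c_0}.$$

Larger $h$ follow by monotonicity. □

## III. The Optimal Probability up to a Polynomial Factor

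From here on, $c$ and $c'$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, never depend on the horizon or on the policy.

### A. Properties of the Riccati Solution

*Lemma 3:* Consider two $j$-stage trajectories with the same initial state and disturbances. The first, marked by $\circ$, uses $u_k^\circ=Kx_k^\circ$, and the second is arbitrary. Let $\delta x=x-x^\circ$ and $\delta u=u-u^\circ$, and let $\mathcal D$ be the cost (2) evaluated at $(\delta x,\delta u)$. Then

$$J_j-J_j^\circ=\mathcal D+2\sum_{k=0}^{j-1}(x_{k+1}^\circ-Fx_k^\circ)^TP\,\delta x_{k+1}-2x_j^{\circ T}(P-Q)\,\delta x_j. \tag{11}$$

*Proof:* The definitions give $RK=-B^TPF$ and $P-Q=A^TPF$. Since $B\delta u_k=\delta x_{k+1}-A\delta x_k$, we obtain

$$u_k^{\circ T}R\,\delta u_k=x_k^{\circ T}(P-Q)\delta x_k-(Fx_k^\circ)^TP\,\delta x_{k+1}.$$

Expand $J_j$ about the first trajectory, substitute, and use $\delta x_0=0$. □

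We also need the finite-horizon recursion. Let $P_0=Q$, and let $P_{j+1}$ be the right side of (4) evaluated at $P_j$. Put $\Pi_j=\theta(P_j-Q)$. Then (5)–(7) hold with the matrices built from $P_j$, with $\Pi_j$ on the left and $\Pi_{j+1}$ on the right.

*Proposition 1:*

a) We have $0\preceq\Pi_j\preceq\Pi$, and $\Pi_j\to\Pi$ geometrically, uniformly on $\Theta$.

b) On $(0,\theta_*)$, the matrices $P'$, $\Pi'$ and $\Pi''$ are positive semidefinite, and $\Lambda''>0$.

*Proof:* By (6),

$$x^T\Pi_{j+1}x=\min_u\max_w\left[\theta\ell+x^{+T}\Pi_jx^+-\tfrac12|w|^2\right].$$

This map is monotone and fixes $\Pi$. Hence the recursion is well defined and $0\preceq\Pi_j\preceq\Pi$. Now define, over deterministic sequences,

$$h_j(\theta)=\sup_w\left[\theta\min_uJ_j(x,u,w)-\tfrac12|w|^2\right].$$

Taking $v=0$ in the finite-horizon form of (6) shows that $h_j\le x^T\Pi_jx$. For a lower bound, choose $w$ so that $\xi=0$ along the trajectory with gain $K$. Then $x_k^\circ=F^kx$, and (11) gives $\min_uJ_j\ge J_j^\circ-O(|F^jx|^2)$. Summing (6), we find

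$$x^T\Pi x-O(|F^jx|^2)\le h_j(\theta)\le x^T\Pi_jx\le x^T\Pi x.$$

This proves a), and shows that $h_j\to x^T\Pi x$.

Each $h_j$ is convex and nondecreasing, and $h_j(\theta)/\theta$ is nondecreasing. This gives the matrix inequalities in b). Finally, $\Lambda=-\frac12\log\det(I-2M)$ with $M=C^T(\Pi+\theta Q)C$, so

$$\Lambda''=\operatorname{tr}(\Sigma M'')+2\operatorname{tr}\left[(\Sigma M')^2\right]>0,$$

because $M'\succeq C^TQC\ne0$. □

The amount by which one stage changes the slope of $\psi$ is

$$\Delta=\psi_n'(\theta;x,r)-\psi_{n-1}'(\theta;x^+,r^+)=\ell+x^{+T}\Pi'x^+-x^T\Pi'x-\Lambda'.$$

*Proposition 2:* We have

$$\tilde{\mathbb E}\Delta=-2v^TSK'x+v^TS'v. \tag{12}$$

Let $q(x)$ be the value of $\tilde{\mathbb E}\Delta^2$ at $v=0$, and let $\chi(x)=x^TK'^TSK'x$. Then $q$ is a quadratic form plus a constant. For $x\sim\mathcal N(0,X)$, the means of $q$ and $\chi$ are, respectively,

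$$\sigma^2:=2\beta\Lambda''\qquad\text{and}\qquad(\sigma^2-\Lambda'')/2. \tag{13}$$

*Proof:* Take $f=1$ in (7) and differentiate the logarithm in $\theta$ with $(x,u)$ fixed. Since $v'=-K'x$, the first derivative gives (12). At $v=0$, the second derivative gives

$$q(x)+\tilde{\mathbb E}\,x^{+T}\Pi''x^+=\Lambda''+x^T\Pi''x+2\chi(x).$$

Average over $\mathcal N(0,X)$, which is stationary for (5) when $v=0$, and use (10). □

### B. Properties of the Value Function

We call an extended-valued function concave if its strict hypograph is convex.

*Proposition 3:* The function $\Gamma_n=\Phi^{-1}(1-V_n)$ is concave in $(x,r)$. The objective in (3) is quasiconvex in $u$, and $V_n(x,r)\ge V_n(0,r)$.

*Proof:* Concavity is clear for $n=0$. Suppose that it holds for $n-1$. Since $\Gamma_{n-1}$ is nondecreasing in $r$ and $\ell$ is convex, the set

$$\{(x,r,u,w,y):\ y<\Gamma_{n-1}(x^+,r-\ell)\}$$

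is convex. Its section at $(x,r,u)$ has Gaussian measure $1-\mathbb EV_{n-1}(x^+,r^+)$. By Lemma 1, $\Phi^{-1}$ of this quantity is concave in $(x,r,u)$. This gives the quasiconvexity, and maximization over $u$ preserves concavity. The last claim holds because $\Gamma_n$ is also even in $x$. □

We now normalize the value function by setting $U_n=e^{W_n}V_n$. With $\theta=\vartheta_n(x,r)$, let

$$d=W_{n-1}(x^+,r^+)-\psi_{n-1}(\theta;x^+,r^+)\ge0$$

be the gain from optimizing $\theta$ again. Equations (3) and (7) yield

$$U_n(x,r)=\min_v\;e^{v^TSv}\,\tilde{\mathbb E}\left[e^{-d}\,U_{n-1}(x^+,r^+)\right]. \tag{14}$$

Since $U_0\le1$, the choice $v=0$ shows that $U_n\le1$. The budget law is exactly the choice $v=0$, so its normalized tail probability is also at most one.

*Proposition 4:* Let $\Theta_1$ be a compact subset of the interior of $\Theta$. For all large $n$, we have $U_n(x,r)\ge n^{-c}$ whenever $|x|^2\le n$ and $\vartheta_n(x,r)\in\Theta_1$.

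*Proof:* Suppose that $\theta=\vartheta_n(x,r)$ is interior to $\Theta$, so that $r=n\Lambda'+x^T\Pi'x$. Put $\bar n=\lfloor n/2\rfloor$ and $j=n-\bar n$. Compare an arbitrary policy, over its first $j$ stages, with the trajectory $\circ$ of Lemma 3. Let $\mathbb P^\circ$ have density

$$\exp\left(\theta J_j^\circ+x_j^{\circ T}\Pi x_j^\circ-x^T\Pi x-j\Lambda\right)$$

with respect to $\mathbb P$. By (7), under $\mathbb P^\circ$ we have $x_{k+1}^\circ=Fx_k^\circ+C\Sigma^{1/2}\xi_k$ with independent standard $\xi_k$. For a suitable $c$, each of the following events has $\mathbb P^\circ$-probability at least $0.9$.

- The event $|x_j^\circ|\le c$. This follows from stability of $F$.
- The event $|J_j^\circ+x_j^{\circ T}\Pi'x_j^\circ-x^T\Pi'x-j\Lambda'|\le c\sqrt n$. The quantity is a sum of the martingale differences $\Delta$ and has variance $O(n)$.
- The event that the middle term of (11) is at least $-\mathcal D/2-c$. That term has the form $\sum_ka_k^T\xi_k$, where $a_k$ is determined before $\xi_k$ and $\sum_k|a_k|^2=O(\mathcal D)$. Apply Markov's inequality to $\exp(-\epsilon\sum_ka_k^T\xi_k-\frac12\epsilon^2\sum_k|a_k|^2)$ with a small fixed $\epsilon$.

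On the intersection $\mathcal E$ of these events, (11) gives $J_j\ge J_j^\circ-c'$. Put $\bar r=r-J_j^\circ+c'$. By Proposition 3 and monotonicity in $r$,

$$\mathbb P(J_n>r)\ge\mathbb E\left[V_{\bar n}(0,\bar r);\ \mathcal E\right].$$

On $\mathcal E$ we have $\bar r=\bar n\Lambda'(\theta)+O(\sqrt n)$. Hence $\vartheta_{\bar n}(0,\bar r)=\theta+O(n^{-1/2})$ and $W_{\bar n}(0,\bar r)\le\theta\bar r-\bar n\Lambda+O(1)$. Changing measure to $\mathbb P^\circ$, we obtain

$$U_n(x,r)\ge c\,\inf\left\{U_{\bar n}(0,\bar r):\ |\vartheta_{\bar n}(0,\bar r)-\theta|\le c'n^{-1/2}\right\}.$$

Iterate until the horizon first falls below a large constant $n_0$. The parameter moves by $O(n_0^{-1/2})$ in total, so it stays in the interior of $\Theta$. At the end the budget $r$ is bounded, and the value is at least $V_1(0,r)$, which is bounded away from zero because $C\ne0$. There are $O(\log n)$ iterations, and the claim follows. □

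## IV. Exact Asymptotics

Fix $\theta_0$ in the interior of $\Theta$, and write

$$\rho=\Lambda'(\theta_0),\qquad\mathcal I=\theta_0\rho-\Lambda(\theta_0),\qquad\Lambda_2=\Lambda''(\theta_0).$$

In this section and the next, $\beta$, $\sigma$, $q$ and $\chi$ are evaluated at $\theta_0$. Choose $\eta_0>0$, $\alpha<1$ and a norm $|\cdot|_*$ such that every $\theta$ with $|\theta-\theta_0|\le3\eta_0$ is interior to $\Theta$ and satisfies $|F_\theta x|_*\le\alpha|x|_*$.

With $m$ stages remaining, we replace $r$ by the coordinate $\eta=\vartheta_m(x,r)-\theta_0$. Thus $r=m\Lambda'(\theta)+x^T\Pi_\theta'x$ with $\theta=\theta_0+\eta$. Define

$$f_m(x,\eta)=\log U_m(x,r),\qquad\mathcal R_m=\{(x,\eta):\ |x|_*\le\log^2m,\ |\eta|\le\eta_0\}.$$

The notation $\tilde O(\cdot)$ hides fixed powers of the logarithm of the horizon.

### A. Localization and Regularity

Suppose that $m$ is large, $|x|_*\le\log^2m$, $|\eta|\le2\eta_0$, and $|v|,|\xi|\le\log m$. Then $|x^+|_*\le\log^2(m-1)$ by (5), and $\Delta=\tilde O(1)$. The function $\psi_{m-1}(\cdot\,;x^+,r^+)$ has slope $-\Delta$ at $\theta$. Within $\tilde O(1/m)$ of $\theta$, its second derivative is $-m\Lambda''(\theta)+\tilde O(1)$. Consequently,

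$$\eta^+-\eta=-\frac{\Delta}{m\Lambda''(\theta)}+\tilde O(m^{-2}),\qquad d=\frac{\Delta^2}{2m\Lambda''(\theta)}+\tilde O(m^{-2}). \tag{15}$$

By (13), the gain $d$ averages about $\beta/m$, and summing over $m$ suggests the factor $N^{-\beta}$. We now make this precise and show that no policy improves on it.

*Proposition 5:* The following hold for all large $m$.

a) If $|x|_*\le\log^2m$ and $|\eta|\le2\eta_0$, then

$$f_m(x,\eta)=\inf_{|v|\le\log m}\left\{v^TSv+\log\tilde{\mathbb E}\left[e^{-d+f_{m-1}(x^+,\eta^+)};\ |\xi|\le\log m\right]\right\}+O(m^{-2}).$$

b) For $(x,\eta)$ and $(\hat x,\hat\eta)$ in $\mathcal R_m$,

$$|f_m(x,\eta)-f_m(\hat x,\hat\eta)|=\tilde O\left(m^{-1/2}+\sqrt m\,|\eta-\hat\eta|\right).$$

*Proof:* a) By Proposition 4 and (15), the truncated expectation is at least $m^{-c}$ for $|v|\le\log m$. The omitted part is at most the probability that $|\xi|>\log m$, which decays faster than any power of $m$. On the sphere $|v|=\log m$, the objective in (14) is at least $e^{c'\log^2m}m^{-c}>1$. At $v=0$ it is at most one. By quasiconvexity, the minimum lies inside the sphere.

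b) We first vary $\eta$. For $|\eta|\le3\eta_0$ and $|x|_*\le2\log^2m$, the quantity $W_m$ is of exact order $m$. Proposition 4 then gives $0\le\Gamma_m\le c\sqrt m$. For fixed $x$, this range of $\eta$ is an interval of $r$ with length of order $m$. By concavity, the slopes of $\Gamma_m$ in $r$ are $O(m^{-1/2})$ where $|\eta|\le\frac52\eta_0$.

Now $-\log V_m=\Psi(\Gamma_m)$, where $\Psi(y)=-\log\Phi(-y)$ satisfies $0<\Psi'\le1+|y|$ and $0<\Psi''<1$. Also, $W_m$ is convex in $r$. It follows that $\log U_m+cr^2/m$ is convex in $r$ on the smaller interval. Since $|\log U_m|=O(\log m)$, comparison with chords of length $\sqrt m$ bounds the slopes of $\log U_m$ in $r$ by $O(m^{-1/2}\log m)$. Thus $f_m$ is $\tilde O(\sqrt m)$-Lipschitz in $\eta$ for $|\eta|\le2\eta_0$.

We next vary $x$. Concavity and the bound on $\Gamma_m$ show that $\Gamma_m$ is locally $O(\sqrt m)$-Lipschitz in $(x,r)$. Hence $f_m$ is $\tilde O(m)$-Lipschitz in $x$.

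To improve this, apply a) at $(x,\eta)$ and $(\hat x,\eta)$ with the same $v$ and $\xi$. The next states differ by $F(x-\hat x)$. By (15), the values of $\eta^+$ and of $d$ differ by $\tilde O(1/m)$. Therefore $|f_m(x,\eta)-f_m(\hat x,\eta)|$ exceeds by at most $\tilde O(m^{-1/2})$ the supremum of the corresponding differences of $f_{m-1}$, taken over states at distance at most $\alpha|x-\hat x|_*$ and a common parameter $\eta+\tilde O(1/m)$. After $O(\log m)$ such steps, the states are within $m^{-3}$ of each other, and the crude Lipschitz bound finishes the proof. □

### B. Comparison With the Heat Equation

Fix a large integer $n$. Call a smooth function $g_0:\mathbb R\to\mathbb R$ a *profile* if

$$|g_0|\le c\log n,\qquad|g_0^{(i)}|\le c\,n^{0.55i}\quad(1\le i\le6),$$

with $c$ independent of $n$. For $0\le\tau\le1/n$ and a standard normal $\zeta$, define

$$g(\tau,\eta)=2\beta\log\mathbb E\exp\left[\frac1{2\beta}\,g_0\!\left(\eta+\frac{\sigma}{\Lambda_2}\sqrt{1/n-\tau}\;\zeta\right)\right].$$

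The function $e^{g/(2\beta)}$ solves a backward heat equation. Since $2\beta=\sigma^2/\Lambda_2$, this means

$$g_\tau+\frac{\sigma^2g_{\eta\eta}+\Lambda_2g_\eta^2}{2\Lambda_2^2}=0. \tag{16}$$

Gaussian averaging preserves bounds of the form $|h^{(i)}|\le c\,n^{0.55i}h$. Hence $g(\tau,\cdot)$ satisfies the profile bounds with a larger constant. By (16), a derivative in $\tau$ counts as two derivatives in $\eta$.

*Proposition 6:* Let $g_0$ be a profile, $\lambda\in[1,2]$, and $\varepsilon\ge0$.

a) If $|f_n+\beta\log n-g_0|\le\varepsilon+\lambda\sqrt n\,\eta^2$ on $\mathcal R_n$, then for all $m\ge n$,

$$|f_m+\beta\log m-g(1/m,\eta)|\le\varepsilon+O(n^{-0.09})+\lambda\sqrt m\,\eta^2\quad\text{on }\mathcal R_m. \tag{17}$$

b) Let $g_0$ be constant, and consider a policy that uses (9) while more than $n$ stages remain and afterwards uses either (9) or an optimal policy. Then a), with both absolute values removed, holds for the logarithm of its normalized tail probability.

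*Proof:* For $m\ge n$, evaluate the derivatives of $g$ at $(1/m,\eta)$ and set

$$b_1=\frac{g_\eta}{m\Lambda_2}=O(m^{-0.45}),\qquad b_2=\frac{g_{\eta\eta}}{m^2\Lambda_2^2}=O(m^{-0.9}),$$

$$a(x)=\frac12\left(b_2+b_1^2-\frac1{m\Lambda_2}\right)q(x)-b_1^2\chi(x).$$

By (13) and (16), the mean of $a$ under $\mathcal N(0,X)$ is $-\beta/m-g_\tau/m^2$. Since $F$ is stable, a Lyapunov equation gives a quadratic form $H=H_{m,\eta}$, depending linearly on $a$, such that

$$a(x)+\tilde{\mathbb E}H(x^+)-H(x)=-\frac\beta m-\frac{g_\tau}{m^2}\qquad\text{when }\theta=\theta_0,\ v=0. \tag{18}$$

Its coefficients are $O(m^{-0.9})$. Define

$$\varphi_m(x,\eta)=-\beta\log m+g(1/m,\eta)+H_{m,\eta}(x).$$

We show by induction that $|f_m-\varphi_m|\le\varepsilon_m+\lambda\sqrt m\,\eta^2$ on $\mathcal R_m$, where $\varepsilon_n=\varepsilon+n^{-0.8}$ and $\varepsilon_m=\varepsilon_{m-1}+m^{-1.09}$. This holds for $m=n$, and it implies (17).

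If $|\eta|\ge m^{-0.2}$, the claim is immediate. Indeed, $\sqrt m\,\eta^2\ge m^{0.1}$, whereas $f_m$ and $\varphi_m$ are $O(\log m)$.

Suppose then that $|\eta|<m^{-0.2}$ and $|v|,|\xi|\le\log m$, so that $(x^+,\eta^+)\in\mathcal R_{m-1}$. Put

$$Z_\pm=-d+\varphi_{m-1}(x^+,\eta^+)-\varphi_m(x,\eta)\pm\lambda\sqrt m\left((\eta^+)^2-\eta^2\right).$$

In the Taylor expansion of $Z_\pm$, the third-order terms of $g$ and the change in the coefficients of $H$ contribute $\tilde O(m^{-1.35})$. Replacing $\Lambda''(\theta)$ by $\Lambda_2$ in the second-order terms costs $\tilde O(m^{-1.1})$. Thus (15) gives

$$Z_\pm=\frac\beta m+\frac{g_\tau}{m^2}-b_\pm\Delta+\frac12\left(b_2-\frac1{m\Lambda_2}\right)\Delta^2+H(x^+)-H(x)+\tilde O(m^{-1.1}),$$

where

$$b_\pm=\frac{g_\eta\pm2\lambda\sqrt m\,\eta}{m\Lambda''(\theta)}=b_1+O(m^{-0.65}).$$

We have $Z_\pm=\tilde O(m^{-0.45})$, and truncating $\xi$ changes polynomial moments by less than any power of $m$. Hence the logarithm of the truncated mean of $e^{Z_\pm}$ is the mean of the displayed expansion, plus $\frac12b_1^2\operatorname{Var}\Delta$, plus $\tilde O(m^{-1.1})$.

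In the terms whose coefficients are $O(m^{-0.9})$, we replace $(\theta,v)$ by $(\theta_0,0)$. This costs $\tilde O(m^{-1.1}+m^{-0.9}|v|)$. We use (12) for the remaining term $-b_\pm\tilde{\mathbb E}\Delta$. After the cancellation (18), we arrive at

$$\begin{aligned}
&v^TSv+\log\tilde{\mathbb E}\left[e^{Z_\pm};\ |\xi|\le\log m\right]\\
&\quad=(v+b_\pm K'x)^TS(v+b_\pm K'x)+\tilde O\left(m^{-0.45}|v|^2+m^{-0.9}|v|+m^{-1.1}\right).
\end{aligned} \tag{19}$$

Since $S\succeq\theta R$, the right side is at least $-\tilde O(m^{-1.1})$ for every $v$. At $v=-b_1K'x$, it is at most $\tilde O(m^{-1.1})$. Insert the induction hypothesis in Proposition 5a), using $Z_-$ for the lower bound and $Z_+$ for the upper bound. This completes the induction.

For b), we have $b_1=0$, so the upper bound uses $v=0$, which is the law (9). The normalized probability is at most one. This handles the case $|\eta|\ge m^{-0.2}$. It also makes the contribution of $|\xi|>\log m$ negligible relative to $e^{\varphi_m}\ge m^{-c}$. □

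### C. Main Results

Fix the initial state $x_0$ and define

$$e_N(t)=\exp\left(-N\mathcal I-\theta_0t-\frac{t^2}{2N\Lambda_2}+x_0^T\Pi_{\theta_0}x_0\right).$$

For $t=O(\sqrt N)$, a Taylor expansion of (8) gives

$$\vartheta_N(x_0,N\rho+t)=\theta_0+O(N^{-1/2}),\qquad e^{-W_N(x_0,N\rho+t)}=e_N(t)\left(1+O(N^{-1/2})\right). \tag{20}$$

*Theorem 1:* Let Assumption 1 hold, let $\theta_0\in(0,\theta_*)$, and let $\rho=\Lambda'(\theta_0)$. There is $\kappa\in(0,\infty)$, depending only on the problem matrices and $\theta_0$, such that for fixed $x_0$ and uniformly for $t=O(\sqrt N)$,

$$V_N(x_0,N\rho+t)=\kappa\,N^{-\beta}e_N(t)\left(1+O(N^{-0.01})\right).$$

*Proof:* Choose any $\Theta$ with $\theta_0$ in its interior. Extend $\eta\mapsto f_n(0,\eta)+\beta\log n$ by constants outside $[-\eta_0,\eta_0]$, and mollify it at scale $n^{-0.55}$. By Propositions 4 and 5b), the result is a profile. It satisfies the hypothesis of Proposition 6a) with $\lambda=1$ and $\varepsilon=\tilde O(n^{-0.05})$.

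Let $k_n=g(0,0)$ for this profile. By (17), every limit point of $f_m(0,0)+\beta\log m$ lies within $O(n^{-0.04})$ of $k_n$. Since $n$ is arbitrary, the sequence has a finite limit, which we call $\log\kappa$. Moreover, $k_n=\log\kappa+O(n^{-0.04})$.

Now take $n=\lfloor m^{1/4}\rfloor$. The derivative bounds on $g$ give

$$|g(1/m,\eta)-k_n|\le c\,n^{1.1}/m+c\,n^{0.55}|\eta|\le\sqrt m\,\eta^2+O(m^{-0.2}).$$

Combining this with (17), we obtain

$$|f_m+\beta\log m-\log\kappa|\le O(m^{-0.01})+2\sqrt m\,\eta^2\quad\text{on }\mathcal R_m. \tag{21}$$

Set $m=N$ and use (20). □

*Theorem 2:* In the setting of Theorem 1, let $\theta_0$ be interior to $\Theta$ and let $z=N\rho+O(\sqrt N)$.

a) The budget law (9) satisfies $\mathbb P(J_N>z)\le c\,V_N(x_0,z)$ for all large $N$.

b) Use (9) until $n$ stages remain, and an optimal policy thereafter. Then, for all large $n$ and uniformly in $N\ge n$,

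$$\mathbb P(J_N>z)\le\left(1+O(n^{-0.01})\right)V_N(x_0,z).$$

*Proof:* For a), fix a large $n$. The normalized tail probability is at most one, so Proposition 6b) applies with $g_0=\beta\log n$ and $\varepsilon=0$. For b), (21) allows us to apply Proposition 6b) with $g_0=\log\kappa$, $\lambda=2$ and $\varepsilon=O(n^{-0.01})$. In both cases, (20) and Theorem 1 finish the proof. □

## V. Affine Policies

An affine policy may depend on $N$ and $z$ in an arbitrary way, so limit theorems for a fixed stationary process do not apply to it. We show that the classical prefactor persists nonetheless.

*Theorem 3:* In the setting of Theorem 1, for $t=O(\sqrt N)$ and all large $N$,

$$c\,N^{-1/2}e_N(t)\le V_N^{\rm aff}(x_0,N\rho+t)\le c'N^{-1/2}e_N(t).$$

In particular, $V_N^{\rm aff}/V_N$ is of exact order $N^{\beta-1/2}$.

*Proof:* Write $z=N\rho+t$ and $W=W_N(x_0,z)$, and fix an affine policy. Then $J_N$ is the squared norm of a nonconstant Gaussian vector. If $\mathbb EJ_N\ge z$, Lemma 2b) bounds the tail probability below by a constant.

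Otherwise, there is $\theta>0$ such that $J_N$ has mean $z$ under the Gaussian law with density proportional to $e^{\theta J_N}$ with respect to $\mathbb P$. Let $s^2$ be its variance under that law. Lemma 2b), with $h=1/\theta$, gives

$$\mathbb P(J_N>z)\ge c\,\mathbb E\left[e^{\theta(J_N-z)}\right]\min\{1,1/(\theta s)\}. \tag{22}$$

Suppose first that $\theta\notin\Theta$. Take $\theta_1=\theta_0\pm\eta_0$ on the same side of $\theta_0$ as $\theta$, and choose $z_1$ with $\vartheta_N(x_0,z_1)=\theta_1$. Then $W_N(x_0,z_1)\le W+\theta_1(z_1-z)$. Markov's inequality and Proposition 4 give

$$\mathbb E\,e^{\theta(J_N-z)}\ge e^{\theta(z_1-z)}V_N(x_0,z_1)\ge N^{-c}e^{-W}e^{(\theta-\theta_1)(z_1-z)}.$$

The last exponent is at least $c'(1+\theta)N$, and $s\le2z$ by Lemma 2a). Thus (22) exceeds the required bound.

Suppose now that $\theta\in\Theta$. Apply the finite-horizon form of (5)–(7) at all $N$ stages. The deviations $v_k$ are affine in the stacked vector $\xi$, so the sum of the terms $v^TSv$ can be written as $\frac12|L\xi+l|^2$. Let

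$$M=\tilde{\mathbb E}\exp\left(\tfrac12|L\xi+l|^2\right)\ge1.$$

By Proposition 1a),

$$\mathbb E\,e^{\theta(J_N-z)}=M\,e^{-\psi_N(\theta;x_0,z)+O(1)}\ge c\,Me^{-W}. \tag{23}$$

Since $M$ is finite, $\|L\|<1$. The map from $\xi$ to $v$ therefore has bounded norm. The finite-horizon matrices $F$ converge geometrically to a stable matrix, so (5) gives $J_N=|T\xi+y|^2$ with $\|T\|=O(1)$.

Under the tilted law, $\xi$ has covariance $\Omega=(I-L^TL)^{-1}\succeq I$, and

$$\|\Omega\|\le\det\Omega\le M^2.$$

Lemma 2a) now gives $s^2\le4\|T\|^2M^2z=O(M^2N)$. Substituting this and (23) in (22), we obtain $\mathbb P(J_N>z)\ge cN^{-1/2}e^{-W}$. Together with (20), this is the lower bound.

For the upper bound, take $\theta=\vartheta_N(x_0,z)$ and the finite-horizon linear policy $v=0$, so that $M=1$. The matrix $T^TT$ has dimension $O(N)$ and norm $O(1)$. Its trace is at least $cN$, because each stage injects new noise. Hence a number of order $N$ of its eigenvalues are bounded away from zero. The characteristic function of $J_N$ under the tilted law is thus bounded in modulus by $(1+c\omega^2)^{-c'N}$, so its density is $O(N^{-1/2})$. It follows that

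$$\mathbb P(J_N>z)\le c\,e^{-W}\,\tilde{\mathbb E}\left[e^{-\theta(J_N-z)};\ J_N>z\right]=O(N^{-1/2}e^{-W}).\qquad\square$$

The two theorems can also be read as statements about value-at-risk.

*Corollary 1:* In the setting of Theorem 1, the smallest $z$ for which some policy achieves $\mathbb P(J_N>z)\le e^{-N\mathcal I}$ is

$$N\rho-\frac{\beta}{\theta_0}\log N+\frac{\log\kappa+x_0^T\Pi_{\theta_0}x_0}{\theta_0}+o(1).$$

Over affine policies, the infimum of such $z$ is $N\rho-\frac1{2\theta_0}\log N+O(1)$.

*Proof:* Apply Theorems 1 and 3 with $t=O(\log N)$, and use monotonicity in $z$. □

## VI. The Size of the Exponent

By (10), we always have $\beta\ge1/2$, with equality exactly when $K'X=0$. Affine policies thus have the optimal order exactly when the risk-sensitive gain is insensitive to $\theta$, to first order, on the states that the noise reaches.

*Theorem 4:* Let Assumption 1 hold.

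a) If $CC^T\succ0$, then every $\rho>\Lambda'(0)$ equals $\Lambda'(\theta)$ for some $\theta\in(0,\theta_*)$.

b) If, in addition, $A$ is nonsingular and $B\ne0$, then $\beta(\theta)>1/2$ for all $\theta\in(0,\theta_*)$.

c) For the scalar system $A=B=C=R=1$, $Q=\epsilon$, and any fixed $y=2\theta\in(0,1)$, we have $\theta<\theta_*$ for small $\epsilon$, and

$$\lim_{\epsilon\to0}\beta=\frac12+\frac{y}{2(1-y)(4-y)}.$$

In particular, $\beta$ is unbounded over scalar systems.

*Proof:* a) Averaging (12) at $v=0$ over $\mathcal N(0,X)$ gives $\Lambda'=\operatorname{tr}[(Q+K^TRK)X]$. Suppose that $\Lambda'$ stays bounded as $\theta\uparrow\theta_*$. Then $X$ is bounded, and so are $C\Sigma C^T$ and $\Sigma$. The matrix $P$ is bounded because $2\theta C^TPC\prec I$ and $CC^T\succ0$. Passing to a limit, we obtain a solution of (4) at $\theta_*$. It satisfies $X-FXF^T\succ0$ with $X\succ0$, so $F$ is stable. The implicit function theorem extends it beyond $\theta_*$, which is a contradiction.

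b) Differentiating the definitions, we find

$$K'=-(R+B^T\tilde PB)^{-1}B^T\tilde P'(A+BK),\qquad\tilde P'=\tilde P\left(P^{-1}P'P^{-1}+2CC^T\right)\tilde P\succ0.$$

The matrix $A+BK=(I+BR^{-1}B^T\tilde P)^{-1}A$ is nonsingular, so $K'\ne0$. Since $X\succ0$, (10) gives the claim.

c) Here (4) reduces to $(1-y)P(P-\epsilon)=\epsilon$, and

$$P=\frac\epsilon2+\sqrt{\frac{\epsilon^2}4+\frac\epsilon{1-y}},\qquad K=\epsilon-P,\qquad F=1-\frac\epsilon P,\qquad\Lambda=-\tfrac12\log(1-yP).$$

For small $\epsilon$, we have $yP<1$ and $0<F<1$ at this and all smaller values of $y$, so $\theta<\theta_*$. The ratio in (10) is unchanged if we differentiate in $y$ rather than $\theta$. As $\epsilon\to0$,

$$\frac{P^2}{\epsilon}\to\frac1{1-y},\quad S\to\frac y2,\quad X\sim\frac P{2\epsilon},\quad\frac{dK}{dy}\sim-\frac P{2(1-y)},\quad\frac{d^2\Lambda}{dy^2}\sim\frac{(4-y)P}{8(1-y)^2}.$$

Substitution in (10) gives the limit. □

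For a numerical illustration, take $A=B=C=Q=R=1$, an undiscounted version of the first example in [7]. The optimal average cost is about $1.618$. At $\theta=1/6$, the formulas above give $\rho\approx5.37$ and $\beta\approx0.625$.

## VII. Conclusion

For unconstrained, fully observed Gaussian LQC, affine feedback attains the best exponential rate of the tail of the cost at the thresholds considered here, but it misses the optimal probability by a factor of order $N^{\beta-1/2}$. Choosing one scalar at each stage from the remaining budget recovers this factor.

Several questions remain. We have characterized $\kappa$ only as a limit, and the error exponent in Theorem 1 is surely not the best possible. Our estimates are not uniform as $\rho$ approaches the optimal average cost. Finally, the proof does not cover hard constraints or imperfect state information, and it would be of interest to find the exponent in those settings.

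## References

[1] S. N. Armstrong and O. Zeitouni, "Local asymptotics for controlled martingales," *Ann. Appl. Probab.*, vol. 26, 2016.

[2] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[3] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.*, vol. 4, 1991.

[4] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Boston, MA: Birkhäuser, 1995.

[5] N. Bäuerle and J. Ott, "Markov decision processes with average-value-at-risk criteria," *Math. Methods Oper. Res.*, vol. 74, 2011.

[6] B. Bercu, F. Gamboa, and M. Lavielle, "Sharp large deviations for Gaussian quadratic forms with applications," *ESAIM Probab. Statist.*, vol. 4, 2000.

[7] D. Bertsimas and D. B. Brown, "Constrained stochastic LQC: A tractable approach," *IEEE Trans. Autom. Control*, vol. 52, 2007.

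[8] M. P. Chapman and L. Lessard, "Toward a scalable upper bound for a CVaR-LQ problem," arXiv:2103.02136, 2021.

[9] M. Chertkov, I. Kolokolov, and V. Lebedev, "Tail-constraining stochastic linear-quadratic control: Large deviation and statistical physics approach," arXiv:1204.0820, 2012.

[10] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.

[11] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proc. Roy. Soc. Edinburgh A*, vol. 111, 1989.

[12] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, "Localization for controlled random walks and martingales," *Electron. Commun. Probab.*, vol. 19, 2014.

[13] H. Hata, H. Nagai, and S.-J. Sheu, "Asymptotics of the probability minimizing a 'down-side' risk," *Ann. Appl. Probab.*, vol. 20, 2010.

[14] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Autom. Control*, vol. 18, 1973.

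[15] S. Jasin, "Reoptimization and self-adjusting price control for network revenue management," *Oper. Res.*, vol. 62, 2014.

[16] H. Pham, "A large deviations approach to optimal long term investment," *Finance Stoch.*, vol. 7, 2003.

[17] A. Tsiamis, D. S. Kalogerias, A. Ribeiro, and G. J. Pappas, "Linear quadratic control with risk constraints," arXiv:2112.07564, 2021.

[18] P. Whittle, *Risk-Sensitive Optimal Control*. Chichester, U.K.: Wiley, 1990.

[19] T. Zariphopoulou, "A solution approach to valuation with unhedgeable risks," *Finance Stoch.*, vol. 5, 2001.
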